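# Any Lipschitz Extension Will Do: Stable Local Differences from Polylogarithmically Many Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based samplers for $D$ binary variables replace the local differences of the log-probability by the gradient of a continuous extension. The extension is arbitrary, and its gradient can be wrong at every discrete state. We show that this can be repaired whenever the local differences are a Lipschitz function of the state. Given any extension that is Lipschitz in each coordinate or has a Lipschitz gradient, we estimate all $D$ local differences to root-mean-square error $\delta$ from $\mathrm{poly}(1/\delta,\log D)$ gradients, taken at adaptively chosen fractional points.

If the target also satisfies approximate tensorization of entropy, we obtain a sample with KL error $\varepsilon D$ from $\mathrm{poly}(1/\varepsilon,\log D)$ queries. For such targets and coordinatewise Lipschitz extensions, total variation error $1/D$ takes $\tilde O(D^{16/17})$ queries. These bounds treat the constants in the assumptions as fixed. Conversely, even for product targets, each of these tasks needs $\Omega(D/\log D)$ queries in the worst case if only discrete states are queried. Total variation accuracy needs polynomially many queries wherever they are made.

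## 1. Introduction

A discrete sampler needs to know how the log-probability changes when a variable is flipped. Computing these $D$ local differences directly takes $D$ evaluations of the model. Grathwohl et al. (2021) observed that most models are implemented as differentiable programs, so that one backward pass gives a Taylor estimate of all of them. Their sampler, Gibbs-With-Gradients (GWG), is the basis of a large family of methods.

The estimate, however, belongs to the program and not to the distribution. Two programs can agree on every discrete input and have unrelated gradients. The analysis of GWG reflects this: its guarantee degrades with the smoothness constant of the extension, and the user is advised to choose a smooth one. With a trained network there is usually no choice to make. This leaves a basic question open. Does automatic differentiation give cheap access to the true local differences, or only to whatever the extension happens to report?

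We prove that it gives access to the true ones, under two assumptions. The extension must be Lipschitz in each coordinate or have a Lipschitz gradient. The local differences, which depend only on the distribution, must change slowly as bits are flipped. Then polylogarithmically many gradients determine the local differences to any fixed root-mean-square accuracy. The extension may otherwise be adversarial.

The algorithm starts with derivatives along single edges of the cube, which cannot be wrong on average. It then repeatedly doubles the number of coordinates that one gradient reports on. Each doubling is checked against the fact that all extensions agree on the vertices.

For targets that also satisfy a standard entropy inequality, this gives a sampler with polylogarithmic query cost at any fixed per-coordinate KL error. In the worst case over extensions, that is exponentially fewer queries than any method that only queries discrete states.

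## 2. Background

We consider distributions $p(x)\propto e^{f(x)}$ on the vertices $\{0,1\}^D$, with $D\ge2$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell_1$ norm. Errors are measured per coordinate, using
$$\langle u,v\rangle=\frac{u\cdot v}{D},\qquad \|v\|^2=\langle v,v\rangle .$$
The point $y^{i\to t}$ is $y$ with coordinate $i$ set to $t$. The map $\mathrm{clip}_a$ truncates each coordinate to $[-a,a]$.

### 2.1 Local Differences

The local differences of $f$ are
$$d_i(x)=f(x^{i\to1})-f(x^{i\to0}).$$
Gibbs sampling redraws $x_i$ with mean $\mathrm{sig}(d_i(x))$, where $\mathrm{sig}(t)=1/(1+e^{-t})$. Locally balanced proposals (Zanella, 2020) use the whole vector $d(x)$.

We call $f$ **$\beta$-stable** if $|d(x)-d(x')|\le\beta|x-x'|$ for all vertices $x,x'$. Equivalently,
$$\|d(x)-d(x')\|^2\le\beta^2|x-x'|_1/D .$$

We say that $p$ satisfies **approximate tensorization** with constant $\kappa$ if every distribution $q$ satisfies
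$$\mathrm{KL}(q\,\|\,p)\le\kappa\sum_i E_{x\sim q}\,\mathrm{KL}\big(q(\cdot|x_{-i})\,\|\,p(\cdot|x_{-i})\big).\tag{1}$$
Product distributions have $\kappa=1$. Dimension-free constants are known for weakly dependent systems (Caputo et al., 2015) and high-temperature spin glasses (Anari et al., 2024).

### 2.2 Extensions and Queries

An extension is a function $F:[0,1]^D\to\mathbb R$ that equals $f$ on the vertices. We call it **$G$-regular** if one of the following holds.

- **(L)** $F$ is $G$-Lipschitz in each coordinate.
- **(S)** $\nabla F$ is $G$-Lipschitz in the Euclidean norm.

Condition (S) is the hypothesis under which GWG was analyzed. It guarantees $|\partial_iF(x)-d_i(x)|\le G/2$ at vertices, an error that does not shrink with more computation. Condition (L) allows nonsmooth networks.

A query at $y\in[0,1]^D$ returns $F(y)$ and the partial derivatives that exist at $y$. Algorithms know which case holds, and know the constants in the assumptions.

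## 3. What Can an Extension Hide?

Even a linear function can be well hidden. Fix $b\in\{\pm1\}^D$ and $a\in(0,1]$. Let $\phi:[0,1]\to[-1,1]$ be smooth, equal to $-1$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. Let $\chi$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put
$$U(y)=a\sum_ib_i\phi(y_i),\qquad W(y)=\sum_i2\sin^2(\pi y_i),\qquad F_{a,b}=U\,\chi(W/|U|),\tag{2}$$
with $F_{a,b}=0$ where $U=0$.

This function extends $f(x)=a\,b\cdot(2x-1)$. It satisfies both (L) and (S) with an absolute constant (Appendix D). Yet its gradient vanishes at every vertex.

Leaving the vertices is not enough. Suppose we give $k$ coordinates random fractional values, without knowing $b$. Then $|U|$ is typically $O(\sqrt D)$ and $W$ is of order $k$. For $k\gg\sqrt D$ the gradient vanishes again.

There is one thing an extension cannot do. Making $k$ random coordinates fractional changes its value by only $O(Gk)$ on average. If we then flip far more than $k$ other bits, the changes reported by the gradient must nearly add up to the true change in $f$. So the gradient is right on average along the direction of travel. Our algorithm chooses these directions.

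## 4. Audited Gradients

Suppose we want $d(x_0)$. By reflecting coordinates and rescaling, we take $x_0=0$ and $G=1$. In case (S) we also subtract the linear function $\nabla F(0)\cdot y$, which costs one query and shifts every $d(x)$ by the same known vector. The goal is now the vector $b=d(0)\in[-1,1]^D$. We need three objects.

**Windows.** Given a vertex $x$, put each coordinate in a set $S$ independently with probability $\eta$. Form $Y$ from $x$ by replacing the coordinates in $S$ with independent uniform numbers in $[0,1]$. Define
$$g_\eta(x)_i=E[\partial_iF(Y)\mid i\in S].$$
These derivatives exist almost surely in both cases. For $\eta\ll1/D$ we have $g_\eta(x)\approx d(x)$. A larger window reports on more coordinates per query, but may report falsely.

**Probes.** A probe is a pair $(\eta,\mu)$, where $\mu$ is a distribution on vertices. It represents the vector $w=E_{X\sim\mu}\,g_\eta(X)$. We store $\mu$, and estimate $w$ only on a *pool* $P$ that contains each coordinate independently with probability $\rho\ge\eta$.

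To *read* the probe on $P$ with $n$ queries, repeat the following for $j=1,\dots,n$. Draw $X_j\sim\mu$, put each element of $P$ in $S_j$ independently with probability $\eta/\rho$, and form $Y_j$ as above. Return
$$\hat w_i=\frac{\rho}{\eta n}\sum_{j=1}^n\mathbf 1(i\in S_j)\,\partial_iF(Y_j),\qquad i\in P.\tag{3}$$

**Paths.** A vector $\sigma\in\{-1,0,1\}^D$ defines a distribution $\mu_\sigma$ on vertices. Draw $s$ uniformly from $[0,1]$. Then draw independent bits with mean $s$ where $\sigma_i=1$, mean $1-s$ where $\sigma_i=-1$, and mean $0$ elsewhere.

Informally, the algorithm works as follows. Suppose a probe with window $\eta/2$ represents a good estimate $u$ of $b$. We build a probe with window $\eta$, representing some $w$, by repeatedly mixing in paths that travel in the direction $w-u$. We call each such step an *audit*. Gradients along a path are right in the direction of travel, so we end up with $\langle w-b,\,w-u\rangle\approx0$. By Pythagoras,
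$$\|w-b\|^2\approx\|u-b\|^2-\|w-u\|^2 .$$
The window has doubled and the error has barely grown. The paths are sparse, so each audit reads $w-u$ only on a pool that is a polylogarithmic factor larger than the window.

---

**Algorithm 1: Audited Gradients**

**Input:** a tolerance $\tau$ with $1/\tau\ge2$ an integer, and a radius $\theta\in(0,1]$.

1. Let $m=\lfloor\log_2(\theta\tau^2D)\rfloor$. If $m<1$, compute $d(0)$ exactly with $D+1$ queries and stop.
2. Let $\nu$ be the point mass at $0$.
3. For $\ell=1,\dots,m$:
   - Set $\eta=2^\ell\tau/D$ and $\rho=\eta/\tau^3$. Let $\mu_1$ be the point mass at $0$.
   - For $t=1,\dots,T=\tau^{-2}$, perform an audit:
     - Draw a fresh pool $P$ of density $\rho$.
     - Read $(\eta,\mu_t)$ and $(\eta/2,\nu)$ on $P$, with $\tau^{-5}$ queries each. Call the results $\hat w$ and $\hat w'$.
     - Set $\hat v=\mathrm{clip}_5(\hat w-\mathrm{clip}_1\hat w')$.
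     - Put each element of $P$ in a set $A$ independently with probability $\tau^2$.
     - For $i\in A$, draw independent signs $\sigma_i$ with mean $\hat v_i/5$. Set $\sigma_i=0$ elsewhere.
     - Set $\mu_{t+1}=(1-\tau)\mu_t+\tau\mu_\sigma$.
   - Replace $\nu$ by $\mu_t$, for a uniformly random $t\in\{1,\dots,T\}$.
4. Read $(\eta,\nu)$ on all coordinates ($\rho=1$) with $\lceil1/(\eta\tau)\rceil$ queries. Return $\hat d=\mathrm{clip}_1\hat w$.

---

### 4.1 Analyzing the Estimate

The guarantee holds for every $f$ with a regular extension. It charges for the variation of $d$ once per distance scale.

**Theorem 1.** *Let $F$ be $G$-regular and let $x_0$ be a vertex. Let $\omega$ be any nondecreasing concave function on $[0,1]$ such that every vertex $x$ satisfies*
$$\|d(x)-d(x_0)\|^2\le\omega(|x-x_0|_1/D).$$
*Let $\delta\in(0,G]$ and $\theta\in(0,1]$. Run Algorithm 1 with $1/\tau=\lceil C(G/\delta)^2\log D\rceil$, for a suitable absolute constant $C$. It makes*
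$$O\big((G/\delta)^{14}\log^8D+\theta^{-1}(G/\delta)^8\log^4D\big)$$
*queries. After the normalization is undone, its output satisfies*
$$E\|\hat d-d(x_0)\|^2\le\delta^2+2\sum_{\ell\ge1:\ 2^\ell\le\theta D}\omega(2^\ell/D).$$
*If $f$ is $\beta$-stable, the error is therefore at most $\delta^2+4\beta^2\theta$.*

The proof is in Appendix A. For stable $f$, the choice $\theta=\min(1,\delta^2/\beta^2)$ gives root-mean-square error $O(\delta)$ from $\mathrm{poly}(G/\delta,\beta/\delta,\log D)$ queries. A poor extension thus raises the cost polynomially, but puts no floor under the accuracy. Apart from the queries, the work is $O(D)$ per query.

Some control of the variation of $d$ is necessary. Place smooth bumps of radius $1/2$ and random height $\pm1$ at the $D$ neighbors of $x_0$. Their supports are disjoint, so each query reveals at most one local difference.

**Two examples.** Suppose the multilinear extension of $f$ has Hessian of operator norm at most $\beta$, as for an Ising model with bounded coupling norm. Then $f$ is $\beta$-stable, and Theorem 1 applies to every regular program for $f$.

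Next, suppose $F$ is a sum of terms that are each 1-Lipschitz in every coordinate. Suppose each term involves at most $r$ coordinates and each coordinate appears in at most $r$ terms. Then (L) holds with $G=r$. Also $d(x)-d(x')$ has entries of size at most $2r$ and $\ell_1$ norm at most $2r^2|x-x'|_1$, so $f$ is $2r^{3/2}$-stable. Up to scaling, this covers sum-pooled convolutional ReLU networks with bounded receptive fields.

## 5. Relationship to Other Uses of Extensions

GWG, path auxiliary proposals (Sun et al., 2022), discrete Langevin samplers (Zhang et al., 2022) and the samplers of Rhodes and Gutmann (2022) all differentiate at vertices. The linear lower bound in Section 7 applies to them.

Two recent works are closest to our question. Gissler et al. (2026) point out that these methods depend on the choice of extension. They remove the dependence by working with exact local differences, and Theorem 1 addresses the cost of estimating those. Li and Zhang (2026) differentiate at a fractional intermediate point. Their convergence bound rests on a minorization constant that is exponentially small in $D$. Earlier relaxation methods, such as that of Han et al. (2020), run the whole sampler in continuous space. We know of no earlier sublinear query bound that holds for every regular extension.

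Several of our ingredients are borrowed. Writing a local difference as an average derivative along an edge underlies relaxed gradient estimators (Maddison et al., 2017; Andriyash et al., 2018). Summing derivatives along a path to recover a total change is the efficiency property of Shapley values (Owen, 1972) and integrated gradients (Sundararajan et al., 2017). Cutkosky et al. (2023) combine that identity with online learning of directions in nonsmooth optimization. Our Pythagorean step resembles calibeating (Foster and Hart, 2023), and our analysis of pools is a sample compression argument (Littlestone and Warmuth, 1986). The new element is the use of audits to carry an estimate from one window size to the next.

## 6. Sampling With Audited Gradients

Our sampler repeats one step. At the current state it computes $\hat d$ with Algorithm 1. It then selects each coordinate independently with probability $1-e^{-\theta}$, and redraws the selected coordinates independently with means $\mathrm{sig}(\hat d_i)$.

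**Theorem 2.** *Let $G,\beta,\kappa\ge1$ and $\varepsilon\in(0,1]$. Suppose that $F$ is $G$-regular, $f$ is $\beta$-stable and $p$ satisfies (1). With suitable parameters and initialization, this sampler makes*
$$\mathrm{poly}(G,\beta,\kappa,1/\varepsilon)\cdot\log^8D$$
*queries, and its output law $q$ satisfies $\mathrm{KL}(q\,\|\,p)\le\varepsilon D$.*

The proof, in Appendix B, adapts the interpolation argument of Vempala and Wibisono (2019). For smooth continuous targets with a log-Sobolev inequality, their bounds reach a fixed per-coordinate KL error at essentially dimension-free cost. Theorem 2 is a discrete counterpart that holds for every regular extension.

Per-coordinate KL error does not control total variation. For that we use $\hat d$ as a proposal inside block Gibbs sampling, following the rejection approach of Lee (2024).

**Theorem 3.** *Fix $G,\beta,\kappa\ge1$. Suppose that $F$ satisfies (L), $f$ is $\beta$-stable and $p$ satisfies (1). Then $\tilde O(D^{16/17})$ queries suffice to sample within total variation distance $1/D$ of $p$.*

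The proof is in Appendix C. The hidden constant depends on $G,\beta,\kappa$.

## 7. Lower Bounds

Fractional points, adaptivity and some growth with $D$ are all unavoidable.

**Theorem 4.** *The functions $F_{a,b}$ in (2) satisfy (L) and (S) with an absolute constant, and their targets have $\beta=0$ and $\kappa=1$. There is an absolute $c>0$ such that the following holds for large $D$.*

*Consider a randomized algorithm that makes at most $N$ queries. Suppose that it achieves $E\|\hat d-d(0)\|^2\le1$ on every $F_{a,b}$, or that it samples with $\mathrm{KL}(q\,\|\,p)\le D/32$ on every $F_{a,b}$. Then:*

- *(a) If it only queries vertices, $N\ge cD/\log D$.*
- *(b) If it queries in $R$ adaptive rounds, $N+1\ge(cD/\log D)^{1/(2R+1)}$.*
- *(c) In all cases, $N\ge c\log D$.*

*Suppose instead that it samples within total variation distance $1/2$ on every $F_{a,b}$. Then:*

- *(d) $N\ge c(D/\log D)^{1/3}$. If it only queries vertices, $N\ge cD/\log D$.*

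The proof is in Appendix D. Part (a) and Theorem 2 give an exponential separation between vertex queries and fractional queries. Part (d) shows that Theorem 3 cannot be made polylogarithmic.

## 8. Future Directions and Conclusion

When local differences are stable, a regular extension cannot hide them from an adaptive algorithm. At fixed per-coordinate accuracy, the worst-case cost of recovering them is polylogarithmic in $D$ with fractional queries and nearly linear without.

These are worst-case results, and we report no experiments. The exponents are large, and we have not optimized them. For extensions whose vertex gradients are already accurate, GWG remains the natural choice.

Three questions remain. The optimal power of $\log D$ at fixed accuracy lies between $1$ and $8$. The optimal power of $D$ for total variation lies between $1/3$ and $16/17$. Finally, we have treated only binary variables, and the best dependence on vocabulary size for categorical models is open.

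## References

- Anari, N., Jain, V., Koehler, F., Pham, H. T., and Vuong, T.-D. Universality of spectral independence with applications to fast mixing in spin glasses. SODA, 2024.
- Andriyash, E., Vahdat, A., and Macready, B. Improved gradient-based optimization over discrete distributions. arXiv preprint, 2018.
- Caputo, P., Menz, G., and Tetali, P. Approximate tensorization of entropy at high temperature. Ann. Fac. Sci. Toulouse, 2015.
- Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- Foster, D. and Hart, S. "Calibeating": beating forecasters at their own game. Theoretical Economics, 2023.
- Gissler, A., Saremi, S., and Bach, F. Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587, 2026.
- Grathwohl, W., Swersky, K., Hashemi, M., Duvenaud, D., and Maddison, C. Oops I took a gradient: scalable sampling for discrete distributions. ICML, 2021.
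- Han, J., Ding, F., Liu, X., Torresani, L., Peng, J., and Liu, Q. Stein variational inference for discrete distributions. AISTATS, 2020.
- Lee, H. Parallelising Glauber dynamics. arXiv:2307.07131, 2024.
- Li, G. and Zhang, R. Accelerating discrete Langevin samplers via continuous intermediates. arXiv:2612.09123, 2026.
- Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript, 1986.
- Maddison, C., Mnih, A., and Teh, Y. W. The Concrete distribution. ICLR, 2017.
- Owen, G. Multilinear extensions of games. Management Science, 1972.
- Rhodes, B. and Gutmann, M. Enhanced gradient-based MCMC in discrete spaces. TMLR, 2022.
- Sun, H., Dai, H., Xia, W., and Ramamurthy, A. Path auxiliary proposal for MCMC in discrete space. ICLR, 2022.
- Sundararajan, M., Taly, A., and Yan, Q. Axiomatic attribution for deep networks. ICML, 2017.
- Vempala, S. and Wibisono, A. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
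- Zanella, G. Informed proposals for local MCMC in discrete spaces. JASA, 2020.
- Zhang, R., Liu, X., and Liu, Q. A Langevin-like sampler for discrete distributions. ICML, 2022.

## A. Proof of Theorem 1

We bound the error of a read, then of an audit, then of a doubling. Throughout this appendix, $O(\cdot)$ hides only absolute constants.

### A.1 Definitions

We use the normalization of Section 4. Define $e(y)=0$ in case (L), and $e_i(y)=|\partial_iF(y)|$ in case (S). In both cases, for all $y$ and $i$ and almost every $t\in[0,1]$,
$$|\partial_iF(y^{i\to t})|\le1+e_i(y),\qquad |e(y)|^2\le|y|_1\le D.\tag{4}$$
In case (S) this follows from $|y^{i\to t}-y|\le1$ and $\nabla F(0)=0$.

Extend $d$ to the solid cube by $d_i(y)=F(y^{i\to1})-F(y^{i\to0})$. Then $|d_i(y)|\le1+e_i(y)$. Hence $\|d(y)\|\le2$ and $b=d(0)\in[-1,1]^D$.

Let $Y$ be formed from the vertex $x$ with window $\eta$. Integrating along coordinate $i$ gives
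$$g_\eta(x)=E\,d(Y),\qquad\text{so}\qquad\|g_\eta(x)\|\le2.\tag{5}$$
For a path $\sigma$, put
$$g^\sigma=E_{\mu_\sigma}g_\eta,\qquad d^\sigma=E_{\mu_\sigma}d,\qquad z^\sigma=(1-\eta)g^\sigma-d^\sigma .$$

### A.2 Gradients Along a Path

**Lemma 1.** *For every $\sigma\in\{-1,0,1\}^D$:*

- *(i) $z^\sigma_i$ does not depend on $\sigma_i$.*
- *(ii) $|\sigma\cdot z^\sigma|\le4\eta D$.*
- *(iii) $|z^\sigma-\mathrm{clip}_2z^\sigma|^2\le4(|\sigma|_1+\eta D)$.*

*Proof.* (i) Neither $g_\eta(x)_i$ nor $d_i(x)$ depends on $x_i$. The law of the other coordinates under $\mu_\sigma$ does not depend on $\sigma_i$.

(ii) Let $\Phi(x)=EF(Y)$. Its derivative in $\eta$ is
$$\sum_iE\big[F(Y^{i\to V})-F(Y^{i\to x_i})\big],$$
where $V$ is uniform on $[0,1]$ and independent of $Y$. By (4), this has size at most $D+E|e(Y)|_1\le2D$. Therefore $|\Phi(x)-f(x)|\le2\eta D$ at every vertex.

Also $\Phi(x^{i\to1})-\Phi(x^{i\to0})=(1-\eta)g_\eta(x)_i$. Let $E_s$ denote expectation under the product distribution at time $s$ of the path. Then
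$$\frac{d}{ds}E_s[\Phi-f]=\sum_i\sigma_i\,E_s\big[(1-\eta)(g_\eta)_i-d_i\big].$$
Integrating over $s\in[0,1]$ proves (ii).

(iii) Let $X\sim\mu_\sigma$ and form $Y$ from $X$. Then $|z_i^\sigma|\le2+Ee_i(Y)+Ee_i(X)$. By (4) and Jensen's inequality, both $|Ee(Y)|^2$ and $|Ee(X)|^2$ are at most $|\sigma|_1+\eta D$. ∎

### A.3 Reading a Probe

For a pool of density $\rho$, write $\langle u,v\rangle_P=\frac1{\rho D}\sum_{i\in P}u_iv_i$ and $\|v\|_P^2=\langle v,v\rangle_P$.

**Lemma 2.** *The estimate (3) satisfies*
$$E\|\hat w-w\|_P^2\le\frac{4\eta}{\rho}+\frac{4\rho}{\eta n}.$$
*The first term can be dropped when $\rho=1$.*

*Proof.* Averaged over $P$, each $S_j$ contains every coordinate independently with probability $\eta$. Let $(S,Y)$ denote one repetition, and put $m_i=E[(\partial_iF(Y))^2\mid i\in S]$. By (4), $\frac1D\sum_im_i\le4$.

Fix $i$ and condition on $i\in P$. For $i\notin B$, let $h(B)=E[\partial_iF(Y)\mid S=B\cup\{i\}]$. Then $h(S\setminus i)$ has mean $w_i$ and second moment at most $m_i$. Given $P$, the $n$ terms of (3) are independent and identically distributed. Thus
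$$E[\hat w_i\mid P]=E[h(S\setminus i)\mid P],\qquad E\,\mathrm{Var}(\hat w_i\mid P)\le\frac{\rho}{\eta n}\,m_i .$$

It remains to bound the variance of the conditional mean, which is zero if $\rho=1$. For $\rho<1$,
$$E\left[\frac{\mathbf 1(j\in S)-\eta}{\sqrt{\eta(1-\eta)}}\ \Big|\ P\right]=\gamma\,\frac{\mathbf 1(j\in P)-\rho}{\sqrt{\rho(1-\rho)}},\qquad\gamma^2=\frac{\eta(1-\rho)}{\rho(1-\eta)}\le\frac\eta\rho .$$
Expand $h$ in the orthonormal basis of products of the standardized indicators of $S$. Conditioning on $P$ sends a basis function of degree $r$ to $\gamma^r$ times the corresponding basis function for $P$. So the variance of the conditional mean is at most $\gamma^2m_i$.

Finally, $E\|\hat w-w\|_P^2=\frac1D\sum_iE[(\hat w_i-w_i)^2\mid i\in P]$, which gives the claim. ∎

### A.4 One Audit

Fix a level $\ell$, and put
$$\alpha=2^\ell/D=\eta/\tau=\tau^2\rho .$$
Then $\alpha D\ge1$ and $\rho\le1$. The set $A$ contains each coordinate independently with probability $\alpha$.

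Condition on everything before a given audit. Let $w$ and $w'$ be the vectors represented by its two probes. Put $u=\mathrm{clip}_1w'$ and $v=\mathrm{clip}_5(w-u)$. These vectors are now fixed.

**Lemma 3.** *The path produced by the audit satisfies $|E\langle v,\,g^\sigma-d^\sigma\rangle|=O(\tau)$.*

*Proof.* Write $z=z^\sigma$ and $\bar z=\mathrm{clip}_2z$. We pass from the path to the pool, and then from the pool to all coordinates.

*From the path to the pool.* Given $P$ and $\hat v$, the $\sigma_i$ are independent, with mean $\tau^2\hat v_i/5$ for $i\in P$. By Lemma 1(i),
$$E[\sigma\cdot z]=\frac{\tau^2\rho D}{5}\,E\langle\hat v,z\rangle_P .$$
Lemma 1(ii) now gives
$$|E\langle\hat v,z\rangle_P|\le20\eta/\alpha=20\tau.\tag{6}$$

*Removing large entries and reading errors.* By Lemma 1(iii), $E|z-\bar z|^2\le8\alpha D$. So both $E\|z-\bar z\|_P^2$ and $E\|z-\bar z\|^2$ are at most $8\tau^2$.

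By Lemma 2, each of the two reads has mean squared error at most $10\tau^2$. Clipping is 1-Lipschitz, so $E\|\hat v-v\|_P^2\le40\tau^2$.

The entries of $\hat v$, $v$ and $\bar z$ are bounded by $5$, and $E|P|=\rho D$. The Cauchy–Schwarz inequality therefore gives
$$E\langle\hat v,z\rangle_P=E\langle v,\bar z\rangle_P+O(\tau),\qquad E\langle v,z\rangle=E\langle v,\bar z\rangle+O(\tau).\tag{7}$$

*From the pool to all coordinates.* Now condition on $A$ alone. The indicators $\mathbf 1(i\in P)$ for $i\notin A$ are independent, with mean
$$\rho'=\frac{\rho-\alpha}{1-\alpha}\in[\rho-\alpha,\rho].$$
The path $\sigma$ depends on $P$, but it is one of only $2^{|A|}$ sign vectors $\zeta$ with support $A$. For each such $\zeta$, define
$$c_i^\zeta=v_i\,(\mathrm{clip}_2z^\zeta)_i\in[-10,10],\qquad Z_\zeta=\sum_{i\notin A}\big(\mathbf 1(i\in P)-\rho'\big)c_i^\zeta .$$
The coefficients $c_i^\zeta$ do not depend on $P$.

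Take $\lambda=\tau/10$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$E[e^{\pm\lambda Z_\zeta}\mid A]\le e^{100\lambda^2\rho D}=e^{\alpha D}.$$
Sum over $\zeta$ and both signs, and apply Jensen's inequality. Using $E|A|=\alpha D\ge1$, we get
$$E\max_\zeta|Z_\zeta|\le\frac{(E|A|+1)\log2+\alpha D}{\lambda}\le24\tau\rho D .$$

Moreover,
$$\rho D\big(\langle v,\bar z\rangle_P-\langle v,\bar z\rangle\big)=\sum_i\big(\mathbf 1(i\in P)-\rho\big)c_i^\sigma ,$$
and the right side differs from $Z_\sigma$ by at most $10|A|+10\alpha D$. Hence
$$E\big|\langle v,\bar z\rangle_P-\langle v,\bar z\rangle\big|\le24\tau+20\tau^2.\tag{8}$$

Equations (6)–(8) give $|E\langle v,z\rangle|=O(\tau)$. Finally, $g^\sigma-d^\sigma=z+\eta g^\sigma$, and $|\langle v,\eta g^\sigma\rangle|\le10\eta\le10\tau$. ∎

### A.5 One Doubling

Condition on everything before level $\ell$, so that $u$ is fixed. Let $w_t$ be the vector represented by $(\eta,\mu_t)$.

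**Lemma 4.** *We have*
$$\frac1T\sum_{t=1}^TE\|\mathrm{clip}_1w_t-b\|^2\le\|u-b\|^2+\omega(\alpha)+O(\tau).$$

*Proof.* We first prove a scalar inequality. Let $u,b\in[-1,1]$, $w\in\mathbb R$ and $v=\mathrm{clip}_5(w-u)$. Then
$$(\mathrm{clip}_1w-b)^2\le(u-b)^2+2v(w-b)-v^2.\tag{9}$$
If $|w-u|\le5$, the right side equals $(w-b)^2$. Otherwise $v(w-b)\ge15$ and $v^2=25$. The right side is then at least $5$, while the left side is at most $4$.

Let $v_t=\mathrm{clip}_5(w_t-u)$. Let $g_t$ and $d_t$ denote $g^\sigma$ and $d^\sigma$ for the $t$-th path. Averaging (9) over coordinates gives
$$\begin{aligned}\|\mathrm{clip}_1w_t-b\|^2\le\|u-b\|^2&+2\langle v_t,w_t-g_t\rangle\\&+2\langle v_t,g_t-d_t\rangle\\&+\big(2\langle v_t,d_t-b\rangle-\|v_t\|^2\big).\end{aligned}$$
We bound the three added terms in turn.

*First term.* Let $\Psi$ be the function with $\Psi(0)=0$ and $\Psi'=\mathrm{clip}_5$. Put $H_t=\frac1D\sum_i\Psi((w_t-u)_i)$. Then $H_t\ge0$ and $H_1\le\frac12\|w_1-u\|^2\le\frac92$.

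We have $w_{t+1}-w_t=\tau(g_t-w_t)$, and $\|g_t-w_t\|\le4$ by (5). Since $\Psi'$ is 1-Lipschitz,
$$H_{t+1}-H_t\le\tau\langle v_t,g_t-w_t\rangle+8\tau^2 .$$
Summing over $t$ gives
$$\frac1T\sum_t\langle v_t,w_t-g_t\rangle\le\frac{9}{2\tau T}+8\tau\le13\tau .$$

*Second term.* Its expectation is $O(\tau)$ by Lemma 3.

*Third term.* It is at most $\|d_t-b\|^2$. Every vertex on the path has at most $|A|$ ones, so $\|d_t-b\|^2\le\omega(|A|/D)$. By concavity, the expectation is at most $\omega(\alpha)$. ∎

### A.6 Conclusions

If $m<1$, the output is exact and costs $D+1\le2/(\theta\tau^2)+1$ queries. Assume $m\ge1$.

The initial probe has window $\tau/D$, so $S$ is empty with probability at least $1-\tau$. By (5), the vector it represents is within $3\tau$ of $b$. Apply Lemma 4 at each level. The vector $w$ represented by the last probe then satisfies
$$E\|\mathrm{clip}_1w-b\|^2\le9\tau^2+O(m\tau)+\sum_{\ell=1}^m\omega(2^\ell/D).$$
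By Lemma 2, the final read has $E\|\hat w-w\|^2\le4\tau$. Since $m\le\log_2D$,
$$E\|\hat d-b\|^2\le O(\tau\log D)+2\sum_{\ell=1}^m\omega(2^\ell/D).$$
The choice of $\tau$ makes the first term at most $(\delta/G)^2$. Undoing the scaling gives the stated error. For $\beta$-stable $f$, take $\omega(t)=\beta^2t$ and sum the geometric series.

Each level makes $2\tau^{-7}$ queries. The last window exceeds $\theta\tau^3/2$, so the final read makes $O(\theta^{-1}\tau^{-4})$ queries. This gives the stated count. ∎

## B. Proof of Theorem 2

Choose $\delta$ and $\theta$ so that $\delta^2=\beta^2\theta=\varepsilon/(3\kappa)$. Start from the product distribution $q_0\propto e^{h\cdot x}$, where $h=0$ in case (L) and $h=\nabla F(0)$ in case (S). The function $f(x)-h\cdot x$ has range at most $GD$, so $\mathrm{KL}(q_0\,\|\,p)\le GD$.

View one step as a process of duration $\theta$. During it, $\hat d$ is frozen and each coordinate is redrawn at rate one with mean $\mathrm{sig}(\hat d_i)$. Let $X_t$ be the state and $q_t$ its law, which has full support.

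In expectation, at most $\theta D$ coordinates change during a step. So Theorem 1 and stability give
$$E\|\hat d-d(X_t)\|^2\le2(\delta^2+4\beta^2\theta)+2\beta^2\theta=4\varepsilon/\kappa.\tag{10}$$

Define three functions of $X_{t,-i}$:
$$a_i=E[X_{t,i}\mid X_{t,-i}],\qquad s_i=E[\mathrm{sig}(\hat d_i)\mid X_{t,-i}],\qquad p_i=\mathrm{sig}(d_i(X_t)).$$
The $i$-th local difference of $\log(q_t/p)$ is $\mathrm{logit}\,a_i-\mathrm{logit}\,p_i$. Apply the generator of the process given $\hat d$, and then condition on $X_{t,-i}$. This gives
$$\frac d{dt}\mathrm{KL}(q_t\,\|\,p)=\sum_iE\big[(s_i-a_i)(\mathrm{logit}\,a_i-\mathrm{logit}\,p_i)\big].$$

Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Direct expansion shows that
$$(s_i-a_i)(\mathrm{logit}\,a_i-\mathrm{logit}\,p_i)=\mathrm{kl}(s_i\|p_i)-\mathrm{kl}(s_i\|a_i)-\mathrm{kl}(a_i\|p_i).$$
We drop the middle term. By (1), $\sum_iE\,\mathrm{kl}(a_i\|p_i)\ge\mathrm{KL}(q_t\,\|\,p)/\kappa$.

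Since $\mathrm{sig}'\le1/4$, we have $\mathrm{kl}(\mathrm{sig}(x)\|\mathrm{sig}(y))\le(x-y)^2/8$. By convexity of $\mathrm{kl}$ and (10),
$$\sum_iE\,\mathrm{kl}(s_i\|p_i)\le\frac D8\,E\|\hat d-d(X_t)\|^2\le\frac{\varepsilon D}{2\kappa}.$$
Therefore
$$\frac d{dt}\mathrm{KL}(q_t\,\|\,p)\le-\frac1\kappa\mathrm{KL}(q_t\,\|\,p)+\frac{\varepsilon D}{2\kappa}.$$

This holds within every step, and $q_t$ is continuous across steps. So
$$\mathrm{KL}(q_t\,\|\,p)\le e^{-t/\kappa}GD+\varepsilon D/2 .$$
It suffices to take $\lceil\kappa\theta^{-1}\log(2G/\varepsilon)\rceil$ steps, and Theorem 1 bounds the cost of each. ∎

## C. Proof of Theorem 3

Constants in this appendix may depend on $G,\beta,\kappa$, and we may assume that $D$ is large. Put $\delta=D^{-1/17}$, $\theta=\delta^2$ and $k=\lfloor1/\delta\rfloor$.

**The ideal chain.** Block Gibbs sampling redraws a uniformly random set of $k$ coordinates from its conditional law. Lee (2024, Theorem 1.1) proves that, under (1), each step contracts the KL divergence to $p$ by a factor $1-ck/(\kappa D)$, with $c>0$ absolute.

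Under (L), a point mass has divergence at most $(G+1)D$. By Pinsker's inequality, $O((D/k)\log D)$ steps reach total variation distance $1/(2D)$. It therefore suffices to simulate each step with error $O(D^{-3})$.

**Maintaining an estimate.** Every $\lfloor\theta D/k\rfloor$ steps, run Algorithm 1 at the current state $O(\log D)$ times. By Theorem 1 and Markov's inequality, each output is within $r_0=2\sqrt{\delta^2+4\beta^2\theta}$ of the truth with probability at least $3/4$.

Keep an output $\hat d$ that is within $2r_0$ of more than half of the outputs. With probability at least $1-D^{-3}$, one exists and its error is at most $3r_0$. On this event, stability gives
$$\|d(x)-\hat d\|\le C_1\delta\tag{11}$$
for every vertex $x$ within Hamming distance $\theta D$ of the state where $\hat d$ was computed. This covers every state reachable before the next recomputation. All entries of $d(x)$ and $\hat d$ lie in $[-G,G]$.

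**Simulating a step.** Let $x$ be the current state, and draw the block $i_1,\dots,i_k$ in order without replacement. Propose independent bits $z_j$ with means $\mathrm{sig}(\hat d_{i_j})$. Let $x^{(j)}$ be $x$ with the first $j$ proposed bits written in.

The conditional law of the block is proportional to the proposal times $e^r$, where
$$r=f(x^{(k)})-f(x)-\hat d\cdot(x^{(k)}-x).$$
This takes at most two queries to compute. Telescoping gives
$$|r|\le\sum_{j=1}^k\xi_j,\qquad\xi_j=\big|d_{i_j}(x^{(j-1)})-\hat d_{i_j}\big|\le2G .$$

Condition on the first $j-1$ indices and bits. Then $i_j$ is uniform over at least $D/2$ coordinates. By (11), $\xi_j$ has conditional second moment at most $2C_1^2\delta^2$.

Take $\lambda=\log(1/\delta)/(4G)$. Then
$$e^{\lambda\xi_j}\le1+\lambda\xi_j+\lambda^2\delta^{-1/2}\xi_j^2 .$$
Since $\lambda\sqrt\delta$ is bounded, the conditional mean of the right side is at most $1+C_2\lambda\delta$. As $k\delta\le1$, we obtain $Ee^{\lambda|r|}\le e^{C_2\lambda}$.

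Because $\lambda$ is a fixed multiple of $\log D$, a large enough constant $M$ satisfies
$$E\big[(1+e^r)\mathbf 1(|r|>M)\big]\le2e^{C_2\lambda-(\lambda-1)M}\le D^{-8}.$$
By Markov's inequality, with probability at least $1-D^{-4}$ over the block, the same expectation given the block is at most $D^{-4}$.

Fix such a block. Propose repeatedly, accepting with probability $e^{r-M}\mathbf 1(|r|\le M)$. Each trial succeeds with probability at least $e^{-2M}/2$. The accepted proposal has the true block law conditioned on $|r|\le M$. Under the true block law, that event fails with probability at most $2e^MD^{-4}$. Stopping after $O(\log D)$ trials therefore gives total error $O(D^{-3})$.

**Cost.** The trials use $\tilde O(D/k)=\tilde O(\delta D)$ queries. There are $\tilde O(\delta^{-2})$ recomputations, each using $\tilde O(\delta^{-14})$ queries. Both totals are $\tilde O(D^{16/17})$. ∎

## D. Proof of Theorem 4

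### D.1 Regularity

Let $I(y)=\{i:\frac14<y_i<\frac34\}$, so that $|I(y)|\le W(y)$. The functions $U$ and $W$ have bounded partial derivatives and bounded diagonal Hessians. They also satisfy $|\nabla U|^2+|\nabla W|^2=O(W)$.

The function $H(U,W)=U\chi(W/|U|)$ is positively homogeneous of degree one. It is smooth on the half-plane $W\ge0$ away from the origin. So its first derivatives are $O(1)$ and its second derivatives are $O(1/(|U|+W))$.

Away from the vertices we have $W>0$. There, the chain rule bounds the partial derivatives of $F_{a,b}$, and the operator norm of its Hessian, by an absolute constant. Near each vertex, $F_{a,b}$ is constant and equal to $U$. This proves (L) and (S).

The target is a product distribution, and $d(x)=2ab$ at every vertex.

### D.2 A Bound on Correlation

Fix $a$, draw $b$ uniformly, and fix the random coins of the algorithm. We may assume $N\ge1$. Suppose its output is a vector $o\in[-1,1]^D$. We treat a fully adaptive algorithm as making one query per round.

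Give each query $y$ a *hint*. If $|U(y)|\le W(y)$, the hint is "zero", and the value and gradient at $y$ both vanish. Otherwise the hint is the integer $\sum_{i\notin I(y)}b_i\phi(y_i)$. In that case the answer is determined by the hint and the bits $b_i$ with $i\in I(y)$, and
$$|I(y)|\le W(y)<|U(y)|.\tag{12}$$
There are at most $(2D+2)^N$ sequences of hints.

Fix one sequence, whether or not it is correct. Run the algorithm on answers computed from that sequence, reading the bits in $I(y)$ whenever the hint is an integer. On impossible transcripts, let it act in any fixed way. The result is a decision tree on the bits of $b$. At each of its nodes, the unread bits are independent uniform signs.

For each query $y$, consider the sum of $b_i\phi(y_i)$ over the bits unread at the start of its round. Consider also the sum of $b_io_i$ over the bits unread at the end. By Hoeffding's inequality, each sum exceeds $\Delta$ in absolute value with probability at most $2e^{-\Delta^2/(2D)}$.

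Take $\Delta=C\sqrt{ND\log D}$ with $C$ large. By a union bound, with probability at least $1-1/D$, all these sums are at most $\Delta$ in absolute value, for all hint sequences at once.

On this event, follow the correct sequence. If $t$ bits have been read before a round, each query in that round has $|U|\le a(t+\Delta)$. By (12), a round of $n$ queries multiplies $t+\Delta$ by at most $1+an$. Vertex queries read no bits. At the end, $|b\cdot o|\le t+\Delta$.

Averaging over the coins, we conclude that
$$|b\cdot o|\le\Lambda\Delta\quad\text{with probability at least }1-1/D,\tag{13}$$
where we may take
$$\Lambda=\begin{cases}1&\text{for vertex queries},\\(1+N)^R&\text{for }R\text{ rounds},\\e^{aN}&\text{in all cases}.\end{cases}$$

### D.3 Conclusions

For (a)–(c), take $a=1$.

Given an estimator, set $o=\mathrm{clip}_1(\hat d/2)$. Then $E\|o-b\|^2\le1/4$, so $E[b\cdot o]\ge D/2$.

Given a sampler with output $x$, set $o=2x-1$. Under $p$, the products $b_io_i$ are independent signs with mean $\tanh a$. Hoeffding's lemma and the variational formula for KL give
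$$E_q[b\cdot o]\ge D\tanh1-\sqrt{2D\,\mathrm{KL}(q\,\|\,p)}\ge D/2 .$$

In either case, (13) forces $\Lambda\Delta+1\ge D/2$. Hence $\Lambda^2N\ge cD/\log D$. The three values of $\Lambda$ give (a), (b) and (c).

For (d), again set $o=2x-1$. Since $\tanh a\ge a/2$, under $p$ we have $b\cdot o\ge aD/2-\Delta$ with probability at least $1-1/D$. A sampler within total variation distance $1/2$ satisfies both this inequality and (13) with positive probability. Hence
$$aD/2\le(\Lambda+1)\Delta .$$
Taking $a=1/N$ and $\Lambda=e$ gives $N^3\ge cD/\log D$. For vertex queries, taking $a=1$ and $\Lambda=1$ gives $N\ge cD/\log D$. ∎
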